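# A Universal Margin Law for Random Frequencies in Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

McCracken et al. model the logits of a network that adds modulo $n$ as a sum of $m$ cosines with random frequencies, and argue that $\mathcal O(\log n)$ frequencies give a margin proportional to $m$. We determine the distribution of this margin. One formula describes it for every modulus, number of frequencies and margin level, with error $\mathcal O(e^{-cm}+n^{-c})$. This error is optimal apart from the value of $c$. The formula locates the necessary and sufficient number of random frequencies to within an additive $o(1)$, up to rounding, and corrects the previously stated constant. The normalized margin is also the spectral gap of a random circulant graph, for which we obtain the leading constant and Gumbel fluctuations whenever $m,n\to\infty$.

## 1 Introduction

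Networks trained on addition modulo $n$ often use only a few Fourier frequencies [1, 2]. McCracken, Moisescu-Pareja, Létourneau, Precup and Love [3] explain this through an *approximate Chinese Remainder Theorem*: each frequency narrows down the answer, and a few together isolate it. Their quantitative result [3, Theorem 4.7] states that $m$ random frequencies give margin greater than $\delta m$, with probability at least $\rho$, once

$$
m>\frac{\log n-\log(2-2\rho)}{H_0(\delta)},\qquad H_0(\delta)=\tfrac12\log\frac{\pi}{e\delta}. \tag{1}
$$

This is only a sufficient condition, and its derivation uses approximations that the authors describe as heuristic. We solve their model.

**We find the law of the margin.** The incorrect logits are determined by only $m$ random residues. Even so, the number of them near the correct logit, counted in symmetric pairs, is Poisson up to an exponentially small error (Theorem 4.3). No relation between $m$ and $n$ is assumed, and the approximating law does not depend on how $n$ factors.

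**We find how many random frequencies are needed.** For fixed $\delta$ and $\rho$, the threshold is $(\log n-\frac12\log\log n)/H(\delta)$ plus an explicit constant, where $H$ is defined by Bessel functions (Theorem 4.6). Since $H<H_0$, condition (1) is insufficient for large $n$. The $\mathcal O(\log n)$ conclusion of [3] remains true.

**We sharpen the theory of random circulant graphs.** Their spectral gap was known up to constant factors [8]. We obtain its leading constant and limiting distribution at every rate of growth of $m$ (Corollary 4.5).

## 2 Related work

Nanda et al. [1] found sparse Fourier structure in trained transformers, and Zhong et al. [2] showed that different circuits can produce it. For quadratic networks, Gromov [4] constructed solutions from sinusoidal neurons, and Morwani et al. [5] proved that maximum-margin solutions use every frequency. McCracken et al. [3] then asked what margin a small random set of frequencies achieves.

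The same quantity had been studied as a spectral gap. Alon and Roichman [6] proved that $\mathcal O(\log n)$ random elements of any group of order $n$ generate an expander, and Christofides and Markström [7] improved the constants. The closest result to ours is by Hermon and Olesker-Taylor [8]. For abelian groups with sufficiently many random generators, they show that the gap has order $n^{-2/m}$ with high probability. They allow more groups than we do, but do not determine the constant or the fluctuations.

Limit laws are known in neighboring models. Short vectors of Haar-random lattices are approximately Poisson, by work of Rogers, Schmidt, Södergren, Kim and Klartag [9–13]. Hao, Huang, Livshyts and Tikhomirov [14] approximate the law of the minimum distance of a random linear code of length $m$ over a fixed field, with error $\mathcal O(e^{-c\sqrt m})$. Circulant matrices with independent entries have a Gumbel top eigenvalue [15].

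From these works we borrow the idea of sieving over independent tuples and their first dependencies [10], and the idea that a dependency costs an exponential factor [9, 14]. In $\mathbb Z_n$, however, every nonempty tuple satisfies integer relations, so exact linear independence is unavailable. We measure relations by the product weight of lattice quadrature [16], and handle the sharp cutoff at the margin with Smolyak's sparse tensor expansion [17].

## 3 Background

**The logit model.** Following [3], the logit of class $k$ on input $(i,j)$ is $S(k-i-j)$, where

$$
S(d)=\sum_{\ell=1}^m\cos x_\ell(d),\qquad x_\ell(d)=\frac{2\pi f_\ell d}{n}.
$$

The correct class has logit $m$. Since $S$ is even, it suffices to consider offsets in $D=\{1,\dots,\lfloor n/2\rfloor\}$. The **margin** is

$$
M=m-\max_{d\in D}S(d).
$$

**Sampling the frequencies.** Unless stated otherwise, $f_1,\dots,f_m$ are independent and uniform in $\mathbb Z_n$. In [3] they are uniform in $D$. After identifying $f$ with $-f$, the two models differ by at most $m/n$ in total variation. Sampling from $D$ without replacement increases this bound to $m^2/(n-1)$. We call these the *three sampling models*.

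**Cayley graphs.** The random walk on $\mathbb Z_n$ with steps $\pm f_1,\dots,\pm f_m$ has eigenvalues $S(d)/m$. Its spectral gap is therefore $M/m$.

**Notation.** Logarithms are natural and $\kappa=\min(m,\log n)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

## 4 Theoretical results

For a typical offset, the angles $x_\ell(d)$ resemble uniform points on the circle. We first name the quantities this suggests, and then show that they govern the margin.

### 4.1 Rivals and their rate

Let $U,U_1,U_2,\dots$ be independent uniform angles.

**Definition 4.1 (Rivals).** An offset $d\in D$ is a *rival* at level $\delta$ if $S(d)\ge(1-\delta)m$. Let $N$ be the number of rivals, so that $M>\delta m$ exactly when $N=0$. Put

$$
p_m(\delta)=\mathbb P\Big(\sum_{\ell=1}^m\cos U_\ell\ge(1-\delta)m\Big),\qquad \mu=\frac n2\,p_m(\delta).
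$$

**Definition 4.2 (Rate).** Let $I_k(z)=\mathbb E[e^{z\cos U}\cos kU]$ be the modified Bessel functions. For $0<\delta<1$, put $\tau=1-\delta$, and let $\lambda=\lambda(\delta)>0$ be the unique solution of $I_1(\lambda)/I_0(\lambda)=\tau$. Define

$$
H=H(\delta)=\lambda\tau-\log I_0(\lambda),\qquad \sigma^2=(\log I_0)''(\lambda).
$$

Thus $H$ is the Cramér rate of $\cos U$ at $\tau$. It decreases from $\infty$ to $0$ as $\delta$ goes from $0$ to $1$.

### 4.2 The margin law

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $m\ge1$ and $\delta\in\mathbb R$,*

$$
\Big|\,\mathbb P(M>\delta m)-\exp\Big(-\frac n2\,p_m(\delta)\Big)\Big|\le C\big(e^{-cm}+n^{-c}\big).
$$

*If $\mu\le c\kappa$, the same bound holds for the total variation distance between $N$ and a Poisson variable of mean $\mu$.*

The proof is in Appendix B. It also covers random characters of abelian groups of bounded rank (Remark B.4).

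**Remark 4.4 (Both error terms are needed).** For even $n$, all frequencies are even with probability $2^{-m}$, and then $M=0$. The error at $\delta=0$ is thus at least $2^{-m}$, however large $n$ is.

For fixed odd $n\ge5$ and $m\to\infty$, the variables $S(d)/\sqrt{m/2}$, $d\in D$, converge to independent standard normals. At the level where $\mu=2$, the probability tends to $(1-4/n)^{(n-1)/2}$. This differs from $e^{-2}$ by order $1/n$.

**Corollary 4.5.** *Let $m,n\to\infty$ in any manner, and define $\delta_*$ by $p_m(\delta_*)=2/n$. Then $mH(\delta_*)=\log n-\frac12\log\kappa+\mathcal O(1)$, and for every real $x$,*

$$
\mathbb P\big(\lambda(\delta_*)(\delta_*m-M)<x\big)\longrightarrow e^{-e^{-x}}.
$$

*In particular, with each $o(1)$ understood in probability, the spectral gap is*

$$
\frac Mm=\begin{cases}
(\pi/e+o(1))\,n^{-2/m}, & m/\log n\to0,\\
H^{-1}(1/\alpha)+o(1), & m/\log n\to\alpha\in(0,\infty),\\
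1-(1+o(1))\sqrt{(\log n)/m}, & m/\log n\to\infty.
\end{cases}
$$

### 4.3 How many random frequencies does a given margin require?

**Theorem 4.6.** *Fix $0<\delta,\rho<1$ and set*

$$
m_*=\frac1H\Big[\log n-\frac12\log\log n-\log\Big(2\lambda\sigma\sqrt{\frac{2\pi}{H}}\,\log\frac1\rho\Big)\Big].
$$

*In each of the three sampling models, as $n\to\infty$ and uniformly in $m$,*

$$
\mathbb P(M>\delta m)=\rho^{\exp(-H(m-m_*))}+o(1).
$$

*Hence, for every $\epsilon>0$ and all large $n$, the probability exceeds $\rho$ if $m\ge m_*+\epsilon$, and is below $\rho$ if $m\le m_*-\epsilon$.*

**Corollary 4.7.** *We have $H(\delta)<H_0(\delta)$ for all $0<\delta<1$. For fixed $\delta$ and $\rho$, the least $m$ satisfying (1) therefore gives $\mathbb P(M>\delta m)\to0$ as $n\to\infty$.*

The discrepancy arises because [3] replaces $1-\cos x$ by the larger quantity $x^2/2$. It vanishes as $\delta\to0$, but is substantial for large margins. Rounded values are:

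| $\delta$ | $\pi/e^3$ | $0.5$ | $0.9$ |
|---|---|---|---|
| $H_0(\delta)$ | 1.00 | 0.42 | 0.125 |
| $H(\delta)$ | 0.95 | 0.27 | 0.010 |

For primes, a Chernoff bound shows that changing the rate repairs (1) at every size.

**Proposition 4.8.** *Let $0<\delta,\rho<1$, let $n$ be an odd prime, and draw the frequencies independently and uniformly from $D$. If $m>(\log n-\log(2-2\rho))/H(\delta)$, then $\mathbb P(M>\delta m)\ge\rho$.*

The exponential accuracy of Theorem 4.3 also detects rare frequency sets below the random threshold.

**Corollary 4.9.** *Fix $0<\delta<1$. For all large $n$, some set of*

$$
m=\frac{\log n-\frac32\log\log n}{H(\delta)}+\mathcal O_\delta(1)
$$

*distinct frequencies in $D$ has margin greater than $\delta m$.*

Results 4.5–4.9 are proved in Appendix C.

## 5 Discussion and Conclusion

McCracken et al. observed similar frequency counts for prime and composite moduli. In their model this insensitivity is now a theorem: the factorization of $n$ affects the distribution function of the margin only through the error term. Their logarithmic scaling is necessary as well as sufficient for random frequencies. The passage from likely failure to likely success takes a bounded number of additional frequencies.

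### 5.1 Limitations and future work

Our results concern the logit model of [3], with equal amplitudes, and say nothing about which frequencies training selects. The constants in Theorem 4.3 are not optimized, so only Proposition 4.8 gives a numerical guarantee at the moduli used in experiments. We do not determine the best margin over all frequency sets, or the number of ReLU neurons needed per frequency.

## A Estimates for a single offset

Put

$$
g(x)=\frac{e^{\lambda\cos x}}{I_0(\lambda)}=\sum_{k\in\mathbb Z}a_ke^{\mathrm ikx},\qquad a_k=\frac{I_k(\lambda)}{I_0(\lambda)},\qquad b=\lambda\sigma\sqrt m .
$$

Let $X,X_1,X_2,\dots$ be independent, with density $g$ relative to the uniform law on $[-\pi,\pi]$. Then $\cos X$ has mean $\tau=a_1$ and variance $\sigma^2$.

We use Hoeffding's inequality [19] in the following form. A sum of $r$ independent variables in $[-1,1]$ exceeds its mean by $rt$ or more with probability at most $e^{-rt^2/2}$. The same bound holds for sampling without replacement.

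**Lemma A.1.**

*(a) The $a_k$ are positive, even in $k$, and decreasing in $|k|$. Also $a_k\le\tau^{|k|}$.*

*(b) As $\lambda\to0$, we have $\tau\sim\lambda/2$, $\sigma^2\to1/2$ and $H\sim\tau^2$. As $\lambda\to\infty$,*

$$
\delta\sim\frac1{2\lambda},\quad \sigma^2\sim\frac1{2\lambda^2},\quad g(0)\sim\sqrt{2\pi\lambda},\quad e^{-H}g(0)\to\sqrt e,\quad e^{-H}\sum_ka_k^3\to\sqrt{e/3}.
$$

*In particular, $H\asymp\log(1+\lambda^2)$ and $b^2\asymp m\min(1,H)$ for all $\lambda>0$.*

*(c) For all $\lambda>0$, the variable $Y=(\cos X-\tau)/\sigma$ satisfies $\mathbb E|Y|^3\le C$ and $|\mathbb Ee^{\mathrm itY}|\le(1+ct^2)^{-1/4}$.*

*Proof.* (a) The sequence $e^{-\lambda}I_k(\lambda)$ is the law of the difference of two independent Poisson$(\lambda/2)$ variables. It is therefore symmetric and log-concave. Thus $a_{k+1}/a_k\le a_1/a_0=\tau$ for $k\ge0$.

(b) For small $\lambda$, use the power series of $I_0$. For large $\lambda$, the density of $\sqrt\lambda X$ is proportional to $\exp(-\lambda(1-\cos(y/\sqrt\lambda)))$ on $|y|\le\pi\sqrt\lambda$. This tends to $e^{-y^2/2}$ and is at most $e^{-2y^2/\pi^2}$.

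By dominated convergence, $g(0)\sim\sqrt{2\pi\lambda}$, the variable $\sqrt\lambda X$ is asymptotically standard normal, and $2\lambda(1-\cos X)$ tends to a squared standard normal with all moments. This gives $\delta$ and $\sigma$. Finally, $e^{-H}g(0)=e^{\lambda\delta}$, and

$$
\sum_ka_k^3=\mathbb E\,g(X_1+X_2)=g(0)\,\mathbb E\,e^{-\lambda(1-\cos(X_1+X_2))}\sim g(0)/\sqrt3 .
$$

(c) By the proof of (b), the laws of $Y$ extend to a weakly continuous family of absolutely continuous laws indexed by $\lambda\in[0,\infty]$, with bounded third moments. So $|\mathbb Ee^{\mathrm itY}|\le1-t^2/4$ in a fixed neighborhood of $0$. By compactness, the modulus is uniformly below $1$ on compact sets of $t\neq0$.

For large $t$, van der Corput's lemma gives $|\int_0^ye^{\mathrm i\xi\cos x}dx|\le C|\xi|^{-1/2}$ for $0\le y\le\pi$. Integrate by parts against the monotone function $g$, and use $g(0)\le C\sigma^{-1/2}$. This gives $|\mathbb Ee^{\mathrm itY}|\le C|t|^{-1/2}$. The three bounds imply the claim. ∎

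Write $\psi(\theta)=\mathbb Ee^{\mathrm i\theta\lambda\cos X}$. Part (c) gives

$$
\int_{\mathbb R}|\psi(\theta)|^r\,d\theta\le C/b\qquad\text{for }r\ge\max(4,m/4). \tag{2}
$$

The next lemma is a version of the Bahadur–Rao estimate [18] that is uniform in $\lambda$.

**Lemma A.2.** *We always have $p_m(\delta)\le e^{-mH}$. If $m\to\infty$ and $b\to\infty$, with $\delta$ allowed to vary, then for each fixed $x$,*

$$
p_m\Big(\delta-\frac{x}{\lambda m}\Big)=(1+o(1))\frac{e^{-mH-x}}{\sqrt{2\pi}\,b}.
$$

*Proof.* The first claim is Chernoff's bound. Let $\varphi_m$ be the density of $\sum_\ell(\cos X_\ell-\tau)/(\sigma\sqrt m)$. By Lemma A.1(c), its characteristic function tends to $e^{-t^2/2}$ and is dominated by $(1+ct^2/4)^{-1}$ for $m\ge4$. Hence $\varphi_m$ tends uniformly to the standard normal density. By a change of measure, the left side of the claim equals

$$
e^{-mH}b^{-1}\int_x^\infty e^{-y}\varphi_m(y/b)\,dy,
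$$

and the result follows. ∎

## B Proof of Theorem 4.3

We show that offsets with no small integer relation become rivals almost independently (B.2). We then show that rivals rarely satisfy a small relation (B.3). A sieve combines the two facts (B.4).

### B.1 Reduction and change of measure

It suffices to prove an error bound $Ce^{-c\kappa}$ for large $\kappa$. We use a constant $\eta>0$, fixed in Lemma B.3, and then choose small constants $\gamma$ and $\beta$, in that order. Finally, $\kappa$ is large in terms of all three. Until the last step of the proof, $c$ and $C$ do not depend on these choices.

We may assume

$$
e^{-\kappa}\le\mu\le\beta\kappa. \tag{3}
$$

Indeed, $\mu$ is continuous in $\delta$, and both $\mu$ and $N$ are nondecreasing in $\delta$. Suppose the result holds at the endpoints of (3). For larger $\mu$, both $\mathbb P(N=0)$ and $e^{-\mu}$ are exponentially small in $\kappa$. For smaller $\mu$, both are exponentially close to $1$, which also gives the total variation bound there.

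Write $p=p_m(\delta)$. By (3), $n^{-2}\le p\le2\kappa/n$, so $0<\delta<1$. We claim

$$
\tfrac12\log n\le mH\le2\log n,\qquad b\asymp\sqrt\kappa,\qquad p\asymp e^{-mH}/b. \tag{4}
$$

The upper bound on $mH$ follows from $p\le e^{-mH}$. At the level $\delta'$ where $mH(\delta')=\frac12\log n$, Lemmas A.1 and A.2 give $p_m(\delta')\ge c(n\kappa)^{-1/2}>p$. Hence $\delta<\delta'$, which gives the lower bound. The other two claims now follow from the same lemmas.

Set

$$
L=n^\eta,\qquad T=L^{1/90},\qquad R=\lfloor\gamma\kappa\rfloor,\qquad \varepsilon=(mT)^{-4}.
$$

We have $\log(2+\lambda)\le C(1+H)\le C(\log n)/\kappa$. So, for small $\gamma$ and any of the absolute constants $C$ used below,

$$
\big(C(1+\lambda)^3\big)^R\le T,\qquad R+2\le m/600. \tag{5}
$$

The *weight* of $k\in\mathbb Z^s$ is $W(k)=\prod_i(1+|k_i|)$. It satisfies

$$
W(k-k')\le W(k)W(k'),\qquad \sum_kW(k)^{-2}\le3^s.
$$

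A *relation* of $A=\{d_1,\dots,d_s\}\subseteq D$ is a vector $k$ with $k\cdot d\equiv0\pmod n$. Call $A$ **free** if it has no nonzero relation of weight at most $L$. The empty set is free, and subsets of free sets are free.

**Lemma B.1.** *Let $s\le R$ and $z_i=\lambda(1+\mathrm i\theta_i)$, where $\theta\in\mathbb R^s$ and $\prod_i\max(1,|\theta_i|)\le T$. Then*

$$
\sum_{W(k)>L^{1/3}}\ \prod_{i=1}^s\frac{|I_{k_i}(z_i)|}{I_0(\lambda)}\le\varepsilon.
$$

*Proof.* Suppose $m\le T^5$. The function $e^{z_i\cos x}/I_0(\lambda)$ has modulus $g(x)$, and its third derivative has modulus at most $C(1+|z_i|)^3g(x)$. Its $k$th Fourier coefficient is therefore at most $C(1+|z_i|)^3(1+|k|)^{-3}$ in modulus. By (5), the sum is at most

$$
\big(C(1+\lambda)^3\big)^sT^3\cdot3^sL^{-1/3}\le T^{-26}\le\varepsilon.
$$

Suppose $m>T^5$. Then (4) gives $\lambda\le C\sqrt{(\log n)/m}$, so $|z_i|\le2\lambda T\le\frac12m^{-1/4}$. The Bessel power series gives $|I_k(z_i)|\le2|z_i|^{|k|}$, and $I_0(\lambda)\ge1$. Each vector in the sum has $\|k\|_1\ge\log_2W(k)\ge40$. The sum is thus at most

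$$
2^sm^{-10}\sum_k2^{-\|k\|_1}=6^sm^{-10}\le\varepsilon.\qquad∎
$$

Fix a free set $A=\{d_1,\dots,d_s\}$ with $s\le R$, and write $x(d)=x_1(d)$. Let $Q$ be the law under which the frequencies are independent, each with density $Z^{-1}\prod_ig(x(d_i))$ relative to the uniform law. Here $Z$ is the normalizing constant.

When we expand in Fourier series and average over a uniform frequency, only relations survive. Lemma B.1 therefore gives $1\le Z\le1+\varepsilon$. In the same way, for $\theta$ as in that lemma,

$$
|\Psi(\theta)-\Phi(\theta)|\le2\varepsilon,\quad\text{where}\quad
\Psi(\theta)=\mathbb E_Q\,e^{\mathrm i\lambda\sum_i\theta_i\cos x(d_i)},\quad \Phi(\theta)=\prod_i\psi(\theta_i). \tag{6}
$$

For every $v\in\mathbb Z_n$, the same expansion gives

$$
\mathbb E_Q\,e^{\mathrm ix(v)}=Z^{-1}\sum_{k:\ k\cdot d+v\equiv0}\ \prod_ia_{k_i}\ \in[0,1]. \tag{7}
$$

Let $B$ be the set of rivals, and let $\chi(y)=e^{-y}\mathbf 1_{y\ge0}$. For any event $\mathcal E$, the change of measure reads

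$$
\mathbb P(A\subseteq B,\ \mathcal E)=Z^me^{-smH}\,\mathbb E_Q\Big[\mathbf 1_{\mathcal E}\prod_i\chi\big(\lambda(S(d_i)-\tau m)\big)\Big]. \tag{8}
$$

Likewise, $p=e^{-mH}\,\mathbb E\chi(\lambda(\sum_\ell\cos X_\ell-\tau m))$.

### B.2 Free offsets are almost independent

Write $S_r(d)=\sum_{\ell\le r}\cos x_\ell(d)$.

**Lemma B.2.** *Let $A$ be free with $1\le s\le R$. Let $m/3\le r\le m$ and $t\in\mathbb R^s$. Put $Y_i=\lambda S_r(d_i)-t_i$, distributed under $Q$. Let $Y_1',\dots,Y_s'$ be independent, with $Y_i'$ distributed as $\lambda\sum_{\ell\le r}\cos X_\ell-t_i$. Then*

$$
\Big|\mathbb E\prod_i\chi(Y_i)-\mathbb E\prod_i\chi(Y_i')\Big|\le(C/b)^sT^{-1/2},\qquad \mathbb E\prod_i\chi(Y_i)\le(C/b)^s.
$$

*Proof.* By (2), each $Y_i'$ has density at most $C/b$. So the second claim follows from the first.

Say that a continuous integrable function has *level $j$* if its Fourier transform is supported in $[-2^j,2^j]$. Let $J=\lfloor\log_2T\rfloor$. For a vector $j$ of nonnegative integers, write $|j|=\sum_ij_i$.

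**Step 1: band-limited functions.** If $u_i$ has level $j_i$ and $|j|\le J$, we claim

$$
\Big|\mathbb E\prod_iu_i(Y_i)-\mathbb E\prod_iu_i(Y_i')\Big|\le T^{-1}(C/b)^s\prod_i\|u_i\|_1. \tag{9}
$$

By Fourier inversion, the left side is at most $\prod_i\|u_i\|_1$ times the integral of $|\Psi^r-\Phi^r|$ over the box $\prod_i[-2^{j_i},2^{j_i}]$. On this box (6) applies. Treating $|\Phi|\ge2m\varepsilon$ and $|\Phi|<2m\varepsilon$ separately, we get

$$
|\Psi^r-\Phi^r|\le2m\varepsilon\,(|\Phi|+2\varepsilon)^{r-1}\le2m\varepsilon\big(e|\Phi|^{r-1}+(4m\varepsilon)^{r-1}\big).
$$

By (2), $|\Phi|^{r-1}$ has integral at most $(C/b)^s$. The box has volume at most $2^sT$. Since $4m\varepsilon\le1/T$, $r\ge s+2$ and $b\le T$, the term $(4m\varepsilon)^{r-1}$ has integral at most $(2/b)^s$. This proves (9).

In particular, both expectations in (9) are at most $(C/b)^s\prod_i\|u_i\|_1$ in modulus.

**Step 2: approximating $\chi$.** Fix a real Schwartz function $K$ of level $0$ and integral $1$. Let $\chi_j$ be the convolution of $\chi$ with $2^jK(2^j\,\cdot)$.

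Let $\Theta=\mathbf 1_{[0,\infty)}$. Then $\chi=\Theta*\nu$, where $\nu$ is the unit mass at $0$ minus $\chi(y)\,dy$. Also $|\Theta-\Theta*K|\le C/(1+y^2)\le w$ for some $w$ of level $0$: take a large multiple of the convolution of $1/(1+y^2)$ with the Fejér kernel. Thus $w_j=w(2^j\,\cdot)*|\nu|$ has level $j$, and

$$
|\chi-\chi_j|\le w_j,\qquad\|w_j\|_1\le C2^{-j}.
$$

Put $\Delta_0=\chi_0$ and $G_0=\chi_0+2w_0$. For $j\ge1$, put $\Delta_j=\chi_j-\chi_{j-1}$ and $G_j=w_j+w_{j-1}$. These functions have level $j$ and satisfy

$$
|\Delta_j|\le G_j,\qquad|\chi-\chi_j|\le G_j,\qquad\chi\le G_0,\qquad\|G_j\|_1\le C2^{-j}.
$$

**Step 3: the sparse expansion.** For $0\le i\le s$, define

$$
F_i(y)=\sum_{j_1+\dots+j_i\le J}\Delta_{j_1}(y_1)\cdots\Delta_{j_i}(y_i)\,\chi(y_{i+1})\cdots\chi(y_s).
$$

Then $F_0(y)=\prod_i\chi(y_i)$. In $F_{i-1}-F_i$, the sum over $j_i$ telescopes and leaves the factor $(\chi-\chi_{J-j_1-\dots-j_{i-1}})(y_i)$. Therefore

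$$
|F_0(y)-F_s(y)|\le s\sum_{|j|=J}\prod_iG_{j_i}(y_i).
$$

The sum has at most $2^{J/2}\sum_j2^{-|j|/2}\le4^s2^{J/2}$ terms. By Step 1, each term has expectation at most $(C/b)^s2^{-J}$ at both $Y$ and $Y'$. Replacing $F_0$ by $F_s$ thus costs at most $(C/b)^sT^{-1/2}$ under either law.

Finally, apply (9) to each term of $F_s$. Since $\sum_j\|\Delta_j\|_1\le C$, this gives $|\mathbb EF_s(Y)-\mathbb EF_s(Y')|\le(C/b)^sT^{-1}$. ∎

Take $r=m$, and use (4), (8) and $1\le Z^m\le1+2m\varepsilon$. For every free $A$ of size $s\le R$, we obtain

$$
|\mathbb P(A\subseteq B)-p^s|\le(Cp)^sT^{-1/2}. \tag{10}
$$

### B.3 Related offsets are rarely rivals together

For free $A$, let $V(A)$ be the set of $v\in D\setminus A$ such that $A\cup\{v\}$ is not free.

**Lemma B.3.** *For suitable absolute constants $\eta,c_1>0$, every free $A$ of size $s<R$ satisfies $|V(A)|\le L^4$ and*

$$
\sum_{v\in V(A)}Q\big(S_r(v)\ge\tau r\big)\le3e^{-c_1\kappa}\qquad(m/3\le r\le m).
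$$

*Proof.* Each $v\in V(A)$ satisfies $k\cdot d+jv\equiv0$ for a nonzero vector $(k,j)$ of weight at most $L$. Freeness of $A$ forces $j\ne0$. There are at most $3^{s+1}L^2\le L^3$ such vectors, and each allows at most $|j|\le L$ values of $v$. So $|V(A)|\le L^4$.

By Lemma A.1 and $\sqrt{e/3}<0.96$, we can fix an absolute $\lambda_0\ge1$ such that every $\lambda>\lambda_0$ satisfies

$$
\sum_{|j|>\lambda^2}a_j\le1,\qquad e^{-H}g(0)\le1.7,\qquad e^{-H}\Big(2+\sum_ja_j^3\Big)\le0.96,\qquad e^H\ge6^4. \tag{11}
$$

**Case 1: $\lambda\le\lambda_0$.** At most one vector $k$ in (7) has weight at most $L^{1/3}$, since the difference of two would contradict freeness. Such a vector has $\|k\|_1\ge2$, because $v\not\equiv0,\pm d_i$. Lemmas A.1(a) and B.1 give

$$
\mathbb E_Q\cos x(v)\le\tau^2+\varepsilon=\tau-\tau\delta+\varepsilon.
$$

In this case $\delta\ge c$ and $m\tau^2\ge cmH\ge c\log n$, so $\varepsilon\le\tau\delta/2$. Hoeffding's inequality yields

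$$
Q(S_r(v)\ge\tau r)\le e^{-r\tau^2\delta^2/8}\le n^{-c_0}
$$

for an absolute $c_0\in(0,1/8]$. **Fix $\eta=c_0/8$.** The sum over $v$ is then at most $n^{-c_0/2}$.

**Case 2: $\lambda>\lambda_0$.** Chernoff's bound gives $Q(S_r(v)\ge\tau r)\le\zeta(v)^r$, where

$$
\zeta(v)=e^{-H}\,\mathbb E_Q\,g(x(v))=e^{-H}\sum_ja_j\,\mathbb E_Q\,e^{\mathrm ix(jv)}.
$$

Expand the last expectation by (7). Call a relation $(k,j)$ of $A\cup\{v\}$ *short* if $|j|\le\lambda^2$ and $W(k)\le L^{1/3}$.

By (11), the terms with $|j|>\lambda^2$ contribute at most $1$ to $\mathbb E_Q\,g(x(v))$. By Lemma B.1 and (5), the remaining relations that are not short contribute at most $(2\lambda^2+1)\varepsilon\le1$. So if the only short relation is zero, then $\zeta(v)\le3e^{-H}$.

Otherwise, note that a nonzero short relation has $j\neq0$. If $(k,j)$ and $(k',j')$ are short, then $j'k-jk'$ is a relation of $A$ of weight at most $\lambda^{2s}L^{2/3}\le L$. It must vanish, so all short relations lie on one line. The relations on this line are the integer multiples of a single relation $u$, whose last entry is nonzero. Hence

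$$
\zeta(v)\le e^{-H}\Big(2+\sum_{\ell\in\mathbb Z}\prod_{i=1}^{s+1}a_{\ell u_i}\Big).
$$

Let $q=\|u\|_\infty$.

- If $q=1$, then $u$ has at least three nonzero entries, because $v\not\equiv0,\pm d_i$. By (11), $\zeta(v)\le0.96$.
- If $q\ge2$, monotonicity of the $a_k$ gives $\sum_\ell a_{\ell q}\le1+g(0)/q$. By (11), $\zeta(v)\le3e^{-H}+1.7/q<0.96$.

In both situations,

$$
\zeta(v)\le\max\{6e^{-H},\ \min(0.96,\,3.4/q)\}\le\max\{e^{-3H/4},\ (3q)^{-1/100}\}.
$$

A given $q$ occurs for at most $(2q+1)^{s+1}q\le(3q)^{s+2}$ values of $v$. By (4) and (5),

$$
\sum_{v\in V(A)}\zeta(v)^r\le L^4e^{-mH/4}+\sum_{q\ge1}(3q)^{s+2-m/300}\le n^{-c_0/2}+2\cdot3^{-m/600}.
$$

Take $c_1=\min(c_0/2,1/600)$. ∎

Split the frequencies into two blocks, each of size at least $m/3$. If $v$ is a rival, then $\cos x_\ell(v)$ has average at least $\tau$ on one of the blocks. Apply (8) to each of these two events and condition on the block in question. Lemma B.2, applied to the other block, bounds the conditional expectation of the product by $(C/b)^s$. For $s=0$ this bound is trivial. Lemma B.3 and (4) now give, for free $A$ with $|A|=s<R$,

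$$
\sum_{v\in V(A)}\mathbb P(A\cup\{v\}\subseteq B)\le C(Cp)^se^{-c_1\kappa}. \tag{12}
$$

### B.4 The sieve

Let $N_s$ count the free $s$-element subsets of $B$. For $s\le R$, the bound on $|V(A)|$ shows that the number of free $s$-element subsets of $D$ lies between $(|D|-R-L^4)^s/s!$ and $(n/2)^s/s!$. Since $L^4\le n^{1/16}$, (10) gives

$$
\Big|\mathbb EN_s-\frac{\mu^s}{s!}\Big|\le\frac{(C\mu)^s}{s!}\,T^{-1/2}. \tag{13}
$$

Call a free set $A\subseteq B$ *exceptional* if $|A|=R$, or if $|A|<R$ and $V(A)$ meets $B$. For every free $A_0\subseteq B$ with $|A_0|\le R$,

$$
\Big|\mathbf 1_{B=A_0}-\sum_{\substack{A_0\subseteq A\subseteq B\\A\text{ free},\ |A|\le R}}(-1)^{|A|-|A_0|}\Big|\le\#\{\text{exceptional }A\supseteq A_0\}.
$$

This is clear if $B=A_0$. Otherwise, fix $v\in B\setminus A_0$ and cancel each set $A\ni v$ against $A\setminus\{v\}$. Every set left over is exceptional.

For $t\le R$, let $P_t$ be the probability that $B$ is free and has size $t$. Put $P_t=0$ for $t>R$. Sum the last inequality over $A_0$, take expectations and use (12):

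$$
\begin{aligned}
\sum_{t\le R}\Big|P_t-\sum_{s=t}^R(-1)^{s-t}\binom st\mathbb EN_s\Big|
&\le\mathbb E\sum_{A\text{ exceptional}}2^{|A|}\\
&\le2^R\,\mathbb EN_R+Ce^{C\mu-c_1\kappa}.
\end{aligned}
$$

Now insert (13), and use

$$
\sum_{s\ge t}(-1)^{s-t}\binom st\frac{\mu^s}{s!}=e^{-\mu}\frac{\mu^t}{t!},\qquad\sum_{s\ge R}\frac{(2\mu)^s}{s!}\le2^{-R}e^{4\mu}.
$$

This gives

$$
\sum_{t\ge0}\Big|P_t-e^{-\mu}\frac{\mu^t}{t!}\Big|\le Ce^{C\mu}\big(T^{-1/2}+e^{-c_1\kappa}+2^{-R}\big).
$$

The bracket is at most $4e^{-c_2\kappa}$, where $c_2>0$ depends only on $\eta$, $c_1$ and $\gamma$. Choose $\beta$ so that $C\beta\le c_2/2$. By (3), the right side is at most $Ce^{-c_2\kappa/2}$.

The total variation distance equals $\sum_t(e^{-\mu}\mu^t/t!-\mathbb P(N=t))_+$. Since $\mathbb P(N=t)\ge P_t$, it obeys the same bound. Both claims of Theorem 4.3 follow. ∎

**Remark B.4 (Bounded rank).** Let $G$ be an abelian group of order $n$ generated by $r_0$ elements. Let the $e^{\mathrm ix_\ell(\cdot)}$ be independent uniform characters, and let $D$ contain one element from each pair $\pm d\ne0$. Theorem 4.3 then holds with constants depending on $r_0$.

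Indeed, beyond character orthogonality, the proof uses the group only through two counts. Now $|D|=n/2+\mathcal O(2^{r_0})$, which leaves (13) valid, and an equation $jv=w$ with $j\ne0$ has at most $|j|^{r_0}$ solutions. In Lemma B.3, replace $L^4$ by $L^{3+r_0}$ and $(3q)^{s+2}$ by $(3q)^{s+1+r_0}$. Then take $\eta=c_0/(6+2r_0)$ and require $R+1+r_0\le m/600$.

## C Proofs of the remaining results

### C.1 Proof of Corollary 4.5

At $\delta_*$ we have $\mu=1$, so (4) applies and gives $mH(\delta_*)=\log n-\frac12\log\kappa+\mathcal O(1)$. Write $\lambda=\lambda(\delta_*)$. By Lemma A.2, the value of $\mu$ at level $\delta_*-x/(\lambda m)$ tends to $e^{-x}$. Theorem 4.3 gives the Gumbel limit. In particular, $\lambda m(M/m-\delta_*)$ is bounded in probability.

If $m/\log n\to0$, then $H(\delta_*)=(\log n)/m+o(1)\to\infty$. Lemma A.1(b) gives $H(\delta)-H_0(\delta)\to0$ as $\delta\to0$. Hence $\delta_*\sim(\pi/e)n^{-2/m}$, while $1/(\lambda m)\asymp\delta_*/m$.

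If $m/\log n\to\alpha$, then $H(\delta_*)\to1/\alpha$ and $\lambda m\to\infty$.

If $m/\log n\to\infty$, then $(1-\delta_*)^2\sim H(\delta_*)\sim(\log n)/m$, while $1/(\lambda m)\asymp(1-\delta_*)/\log n$. ∎

### C.2 Proof of Theorem 4.6

Let $K=\max(4/\tau^2,2/H)$. It suffices to consider sequences $m=m(n)$ in each of three ranges.

Suppose $(\log n)/(2H)\le m\le K\log n$. The sampling models agree up to $o(1)$, and Lemma A.2 gives

$$
\mu=(1+o(1))\sqrt{\frac{\log n}{Hm}}\;e^{-H(m-m_*)}\log\frac1\rho .
$$

If $m-m_*$ is bounded, the square root tends to $1$. If $m-m_*$ tends to $+\infty$ or $-\infty$, then $\mu$ tends to $0$ or $\infty$ respectively. In each case Theorem 4.3 gives the claim.

Suppose $m<(\log n)/(2H)$, so the claimed limit is $0$. If $m\to\infty$, Lemma A.2 gives $\mu\to\infty$, and Theorem 4.3 applies again. If $m$ is bounded, two of the $n$ points $(x_\ell(d))_{\ell\le m}$ of the torus are within $o(1)$ of each other. Their difference shows that $M=o(1)$ for every choice of frequencies.

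Suppose $m>K\log n$, so the claimed limit is $1$. In all three models $\mathbb E\cos x_\ell(d)\le0$ for $d\ne0$. By Hoeffding's inequality, $\mathbb P(M\le\delta m)\le ne^{-m\tau^2/2}\le1/n$. ∎

### C.3 Proof of Corollary 4.7

We have $dH/d\lambda=\lambda\sigma^2$. By Lemma A.1(a), $\sigma^2=(1+a_2)/2-\tau^2\le1/2$. So for $\lambda\le1/2$,

$$
H\le\lambda^2/4\le1/16<\tfrac12\log(\pi/e)<H_0(\delta).
$$

For $\lambda\ge1/2$, consider

$$
e^{-\lambda}I_0(\lambda)-\frac1{\sqrt{2\pi\lambda}}=\frac1\pi\int_0^\infty e^{-\lambda y}\Big(\frac{\mathbf 1_{y<2}}{\sqrt{y(2-y)}}-\frac1{\sqrt{2y}}\Big)dy .
$$

The bracket is positive for $y<2$ and negative for $y>2$. So $e^{2\lambda}$ times this expression increases with $\lambda$. At $\lambda=1/2$ the expression is at least $e^{-1/2}-\pi^{-1/2}>0$, so it is positive for all $\lambda\ge1/2$. Therefore

$$
H=-\lambda\delta-\log\big(e^{-\lambda}I_0(\lambda)\big)<-\lambda\delta+\tfrac12\log(2\pi\lambda)\le H_0(\delta),
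$$

where the last step maximizes over $\lambda$. The least $m$ in (1) thus has $m-m_*\to-\infty$, and Theorem 4.6 applies. ∎

### C.4 Proof of Proposition 4.8

For $d\ne0$, the residue $f_\ell d$ is uniform among the nonzero residues, up to sign. Hence

$$
(n-1)\,\mathbb Ee^{\lambda\cos x_\ell(d)}=n\sum_{j\in\mathbb Z}I_{jn}(\lambda)-\sum_{k\in\mathbb Z}I_k(\lambda)\le(n-1)I_0(\lambda).
$$

The inequality holds because $nI_{jn}\le\sum_{(j-1)n<k\le jn}I_k$ for $j\ge1$, by Lemma A.1(a). Chernoff's bound and a union bound give $\mathbb P(M\le\delta m)\le\frac n2e^{-mH}<1-\rho$. ∎

### C.5 Proof of Corollary 4.9

Write the error in Theorem 4.3 as $Ce^{-c\kappa}$ with $c\le1$. Take $m=\lceil(\log n-\frac32\log\log n)/H+K\rceil$, where $K$ is a constant to be chosen.

For large $n$, Lemma A.2 gives $\mu\le C_\delta e^{-HK}\log n$, while $\kappa\ge c_\delta\log n$. Choose $K=K(\delta)$ so that $\mu\le c\kappa/2$. Then distinct random frequencies from $D$ achieve the margin with probability at least

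$$
e^{-c\kappa/2}-Ce^{-c\kappa}-\frac{m^2}{n-1},
$$

which is positive for large $n$. ∎
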